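# Iterations of the Monotone Lower Closure and Existence of E-optimal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone lower closure of Oppezzi and Rossi adds to a set the limits of its decreasing sequences. It is not idempotent in general, and we ask how often it must be repeated. For a closed convex pointed cone in $\mathbb R^d$, the largest number of steps that can be required is $N_d$, where $N_1=N_2=N_3=1$ and $N_d=2N_{d-1}-N_{d-2}+N_{d-3}$. For the Löwner order on real symmetric $m\times m$ matrices, $m\ge2$, it is $2^{m-2}$. The same numbers of steps are needed, in the worst case, before a nonempty bounded set acquires an optimal point. For convex sets in a Banach space ordered by a closed convex pointed cone, one step suffices if all faces of the cone are closed; otherwise every ordinal up to $\omega_1$ occurs. For a suitable nonconvex improvement set there is no countable bound even in the plane.

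*Keywords:* Vector optimization, improvement sets, monotone closure, faces of cones, Löwner order.

*2020 Mathematics Subject Classification:* 90C29, 52A20, 46B40, 54A20.

## 1. Introduction

Optimality with respect to an improvement set $E$ was proposed in [5], and existence theorems in infinite dimension were obtained in [10]. In [11] Oppezzi and Rossi observed that the feasible set $A$ in these theorems need not be closed. It is enough that $A$ coincide with its *monotone lower $E$-closure* $cl_{s,E}(A)$, the set of norm limits of its decreasing nets. They also noted that this operation gives the ordinary closure on sets of the form $A+C$ when the order comes from a cone $C$ with interior points, and that a nonempty quasi relative interior is not enough for this ([11], Remark 3.8).

When $A$ does not satisfy their hypothesis, it is natural to replace it by $cl_{s,E}(A)$. However, the new set may fail the hypothesis too, and may still have no optimal point. Order the symmetric $3\times3$ matrices by the positive semidefinite cone, take a unit vector $e$ and pairwise nonparallel unit vectors $v_n\perp e$, and let
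$$A=\{\tfrac1n ee^T+\tfrac1k v_nv_n^T:\ k\ge n\ge 1\}.$$
Elements with different $n$ have different two-dimensional ranges, so they are incomparable. The first closure therefore adds only the points $\frac1n ee^T$, and the optimal point $0$ appears at the second. How many steps can be necessary?

Similar questions have been studied for other operations: the linear closure of convex sets [8], the sequential closure of cones in the finest locally convex topology [6], and the order adherence in vector lattices [2]. For weak\* derived sets, Ostrovskii [12] proved that every countable successor ordinal is the order of a convex set in the dual of any nonreflexive Banach space. These are infinite dimensional phenomena. We know of no earlier result on the iterates of $cl_{s,E}$, for which the question is already nontrivial in $\mathbb R^4$.

Our main result is that, for closed convex pointed cones in dimension $d=1,2,3,\dots$, the largest number of steps that can be required is
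$$1,\ 1,\ 1,\ 2,\ 4,\ 7,\ 12,\ 21,\ 37,\ 65,\dots,$$
a sequence which grows like $(1.7548\ldots)^d$. For the positive semidefinite cone of order $m\ge2$ the number is exactly $2^{m-2}$. Both results rest on a description of this number by trees of faces. Chains of faces have been combined with a Ramsey argument in [13], for a different purpose.

For convex sets in a Banach space we obtain a dichotomy, according to whether the cone has a nonclosed face. Finally, an example shows that the finite dimensional bounds fail for improvement sets which are not cones.

Section 2 collects the definitions and some facts on faces. Section 3 translates the problem into one about trees, and Section 4 proves the sharp bounds. Convex sets are treated in Section 5, and the planar example in Section 6.

## 2. Preliminaries and definitions

Throughout, $Y$ is a real Banach space, $C\ne\{0\}$ is a closed convex pointed cone in $Y$, and $\mathbb N=\{1,2,\dots\}$.

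**Definition 2.1.** (see [5, 11]) A set $E\subset Y$ is an *improvement set* iff $E+C=E$ and $0\notin E$. We always assume that
$$E\cup\{0\}\ \text{is closed},\qquad E+E\subseteq E\cup\{0\}, \tag{1}$$
and write $y\preceq y'$ iff $y'-y\in E\cup\{0\}$. The set of *$E$-optimal points* of $A$ is
$$O^E(A)=\{a\in A:\ (a-E)\cap A=\emptyset\}.$$
The set $A$ has the *$E$-domination property* iff for every $a\in A$ there is $a'\in O^E(A)$ with $a'\preceq a$.

Except in Section 6 we take $E=C\setminus\{0\}$.

**Definition 2.2.** Let $cl_{s,E}(A)$ be the set of norm limits of $\preceq$-decreasing nets in $A$. As in [11], $A$ is *s.ℓ.-$E$ closed* iff $cl_{s,E}(A)=A$. We put
$$A^{(0)}=A,\qquad A^{(\alpha+1)}=cl_{s,E}(A^{(\alpha)}),\qquad A^{(\lambda)}=\bigcup_{\alpha<\lambda}A^{(\alpha)}\quad(\lambda\text{ a limit ordinal}).$$
The *order* $o(A)$ is the least $\alpha$ with $A^{(\alpha+1)}=A^{(\alpha)}$. The *order of the cone* is $\operatorname{ord}C=\sup\{o(A):A\subseteq Y\}$.

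**Remark 2.3.** (a) A convergent decreasing net contains a decreasing sequence with the same limit. Hence sequences suffice in Definition 2.2, and $o(A)\le\omega_1$. The set $A^{(o(A))}$ is the smallest s.ℓ.-$E$ closed set containing $A$. By (1), the limit of a decreasing sequence lies below all its terms.

(b) If $\dim Y<\infty$ and (1) holds, every bounded s.ℓ.-$E$ closed set has the $E$-domination property. This is the finite dimensional case of [11], Corollary 3.5.

**Definition 2.4.** A *face* of $C$ is a convex subcone $G\ni0$ such that $x,y\in C$ and $x+y\in G$ imply $x,y\in G$. The smallest face containing $u\in C$ is
$$F(u)=\{x\in C:\ x\preceq tu\text{ for some }t>0\}.$$
The *height* $h(C)$ is the supremum of the $k$ for which there are faces $\{0\}=G_0\subsetneq\dots\subsetneq G_k=C$. A set $K\subseteq C$ is *independent* iff $u_0\notin F(u_1+\dots+u_k)$ whenever $u_0,\dots,u_k$ are distinct points of $K$.

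Note that $F(u+v)$ is the smallest face containing $F(u)$ and $F(v)$. Every face satisfies $G=C\cap\operatorname{span}G$, so $h(C)\le\dim C$.

We shall use Mycielski's theorem [9]: if $Z$ is a nonempty complete separable metric space without isolated points and $R_j\subseteq Z^{k_j}$, $j\in\mathbb N$, are nowhere dense, then there is a Cantor set $K\subseteq Z$ such that no $k_j$-tuple of distinct points of $K$ belongs to $R_j$.

**Lemma 2.5.**

(a) *If $C$ has a nonclosed face, then it contains an uncountable compact independent set.*

(b) *All faces of $C$ are closed iff there is no infinite strictly increasing sequence of faces.*

(c) *Let all faces be closed. If $y_n\in A\cap(y+C)$, $y_n\to y$, and $F(y_n-y)$ does not depend on $n$, then $y\in A^{(1)}$.*

**Proof.** (a) Let $G$ be a face and $G\ni x_n\to x\notin G$. Let $D$ be the convex cone generated by the $x_n$, and $Z$ its closure. For $k,j\in\mathbb N$ the set
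$$\{(z_0,\dots,z_k)\in Z^{k+1}:\ z_0\preceq j(z_1+\dots+z_k)\}$$
is closed. Since $x\notin G$, it contains no tuple $(z_0+tx,z_1,\dots,z_k)$ with all $z_i\in D$ and $t>0$. These tuples are dense, so the set is nowhere dense and Mycielski's theorem applies.

(b) An independent sequence $(u_n)$ gives the strictly increasing faces $F(u_1+\dots+u_n)$, so one implication follows from (a). Conversely, let all faces be closed and let $G_n$ be increasing faces. Their union $G$ is a face. By Baire's theorem some $G_n$ has an interior point $x$ relative to $G$. For $z\in G$ and small $t>0$ we get $x+tz\in G_n$, hence $z\in G_n$. Thus $G_n=G$.

(c) For $u\in C$, the closed set $F(u)$ is the union of the closed sets $\{x:0\preceq x\preceq ku\}$, $k\in\mathbb N$. One of them has an interior point $x_0$ relative to $F(u)$. Then $x\preceq x_0+x\preceq ku$ for all small $x\in F(u)$. By homogeneity, $x\preceq u$ for all sufficiently small $x\in F(u)$. Applying this successively with $u=y_n-y$, we extract a decreasing subsequence of $(y_n)$. □

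## 3. Order of a cone and scattered trees

Let $T$ be the set of finite words in the alphabet $\mathbb N$, including the empty word $\emptyset$, and let $T_r$ consist of the words of length less than $r$. We denote by $|\tau|$ the length of $\tau$, by $s(\tau)$ the sum of its letters, and by $\tau n$, $n\in\mathbb N$, its children. We write $\tau\sqsubseteq\sigma$ iff $\tau$ is an initial segment of $\sigma$, possibly equal to it.

**Definition 3.1.** A *tree with $r$ levels* in $C$ is a family $(u_\tau)_{\tau\in T_r}$ of nonzero elements of $C$, called *labels*. For $\tau\sqsubseteq\sigma\in T_r$ put
$$F[\tau,\sigma]=F\Big(\sum_{\tau\sqsubseteq\rho\sqsubseteq\sigma}u_\rho\Big).$$
The tree is *scattered* iff, for every $\tau\in T_r$ and every face $G$, there are only finitely many $n$ such that $F[\tau,\sigma]=G$ for some $\sigma\in T_r$ with $\tau n\sqsubseteq\sigma$.

**Remark 3.2.** (a) A tree with one level is scattered. Scatteredness is preserved by linear isomorphisms and by multiplying labels by positive numbers. It is inherited by the part of a tree formed by a word and its extensions up to a given length.

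(b) A scattered tree in $C$ is scattered in every closed convex subcone containing its labels. Indeed, two vectors which generate the same face of the subcone generate the same face of $C$. If the subcone is a face of $C$, the converse holds as well.

(c) A subtree of $T_r$ is *full* iff it contains $\emptyset$ and retains infinitely many children of each of its words of length less than $r-1$. After renumbering, a full subtree of a scattered tree is a scattered tree with $r$ levels. If the words of length $r-1$ are coloured with finitely many colours, there is a full subtree on which only one colour occurs. This follows from the pigeonhole principle by induction on $r$.

**Theorem 3.3.** *Let $h(C)<\infty$ and $r\in\mathbb N$. The following are equivalent:*

(i) $\operatorname{ord}C\ge r$;

(ii) *$C$ contains a scattered tree with $r$ levels;*

(iii) *there is a nonempty countable relatively compact set $A$ with $o(A)=r$ and $O^E(A^{(j)})=\emptyset$ for all $j<r$.*

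**Proof.** All faces are closed by Lemma 2.5(b), and (iii)⇒(i) is obvious. In both remaining implications we use points $y_\tau$, $|\tau|\le r$, related to the labels by
$$y_{\tau n}-y_\tau\in C,\qquad F(y_{\tau n}-y_\tau)=F(u_\tau),\qquad \|y_{\tau n}-y_\tau\|\le2^{-s(\tau n)}. \tag{2}$$
Summing along a branch gives
$$F(y_{\sigma k}-y_\tau)=F[\tau,\sigma]\quad(\tau\sqsubseteq\sigma\in T_r),\qquad \|y_\sigma-y_\tau\|\le2^{1-n}\quad(\tau n\sqsubseteq\sigma). \tag{3}$$

(i)⇒(ii). Take $A$ with $A^{(r)}\ne A^{(r-1)}$. Say that the points of $A^{(k)}\setminus A^{(k-1)}$ have *rank* $k$, where $A^{(-1)}=\emptyset$. A point $y$ of rank $k\ge1$ is the limit of a decreasing sequence $(y_n)$ in $A^{(k-1)}$. All but finitely many $y_n$ have rank $k-1$. The faces $F(y_n-y)$ are nonzero and decreasing, hence eventually constant. Starting from a point $y_\emptyset$ of rank $r$, we can therefore choose points $y_\tau$ of rank $r-|\tau|$ and labels $u_\tau$ satisfying (2).

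Suppose that scatteredness fails for $\tau$ and $G$. Then there are $n_i\to\infty$ and $\sigma_i\sqsupseteq\tau n_i$ with $F[\tau,\sigma_i]=G$. The points $y_{\sigma_i1}$ belong to $A^{(r-|\tau|-2)}$. By (3) they converge to $y_\tau$ and $F(y_{\sigma_i1}-y_\tau)=G$. Lemma 2.5(c) gives $y_\tau\in A^{(r-|\tau|-1)}$, contrary to the rank of $y_\tau$.

(ii)⇒(iii). Normalize the labels to have norm one. Put $y_\emptyset=0$ and
$$y_{\tau n}=y_\tau+t_{\tau n}u_\tau,\qquad 2^{-s(\tau n)-1}<t_{\tau n}<2^{-s(\tau n)}.$$
Choosing the coefficients one at a time, in order of increasing $s(\tau n)$, we can make all the points distinct. Then (2) holds, and $y_{\tau n}$ decreases strictly to $y_\tau$ as $n\to\infty$. Let $A_k=\{y_\tau:k\le|\tau|\le r\}$.

Every sequence of words of length at most $r$ has a subsequence $(\sigma_i)$ which either is constant or satisfies $\sigma_i\sqsupseteq\tau n_i$, with $\tau$ fixed and $n_i\to\infty$. In the second case $y_{\sigma_i}\to y_\tau$ by (3). Thus $A_0$ is compact.

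We claim that $cl_{s,E}(A_k)=A_{k-1}$ for $1\le k\le r$. The inclusion $\supseteq$ is clear. For the other, it suffices to exclude a decreasing sequence $(y_{\sigma_i})$ in $A_k$ of the second kind with $|\tau|\le k-2$. Let $\sigma_i^-$ be $\sigma_i$ without its last letter. Then $\sigma_i^-\sqsupseteq\tau n_i$, and the faces $F[\tau,\sigma_i^-]=F(y_{\sigma_i}-y_\tau)$ decrease. They are eventually constant, which contradicts scatteredness.

Hence $A=A_r$ satisfies $A^{(j)}=A_{r-j}$ for $j\le r$, and $o(A)=r$. For $j<r$ every point of $A^{(j)}$ has the form $y_{\tau n}$ and is strictly dominated by $y_{\tau(n+1)}\in A^{(j)}$. □

**Corollary 3.4.** *Let $h(C)<\infty$. Then $cl_{s,E}$ is idempotent iff every nonzero face of $C$ is contained in only finitely many faces.*

**Proof.** Every face $G$ has the form $F(u)$: choose $u\in G$ with $F(u)$ maximal. A tree with two levels is scattered iff no face occurs infinitely often among the $F(u_\emptyset+u_n)$. Apply Theorem 3.3 with $r=2$. □

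Thus polyhedral cones and Lorentz cones have order $1$, whereas the product of the three-dimensional Lorentz cone with a half-line does not.

## 4. Sharp bounds for the order

Define $M_1=N_1=1$ and, for $d\ge2$,
$$M_d=\sum_{p=1}^{d-1}M_p=2^{d-2},\qquad N_d=N_{d-1}+\sum_{p=1}^{d-3}N_p, \tag{4}$$
where an empty sum is zero. Then $N_2=N_3=1$ and $N_d=2N_{d-1}-N_{d-2}+N_{d-3}$ for $d\ge4$. Hence $N_d$ is asymptotic to a positive multiple of $\theta^d$, where $\theta=1.7548\ldots$ is the real root of $\theta^3-2\theta^2+\theta-1$.

**Proposition 4.1.** *If $h(C)=d<\infty$, then $\operatorname{ord}C\le M_d$. If $\dim C=d<\infty$, then $\operatorname{ord}C\le N_d$.*

**Proof.** Let $\delta$ denote the height in the first case and the dimension in the second. In both cases $\delta$ is strictly increasing on faces. By Theorem 3.3 it suffices to bound the number $r$ of levels of a scattered tree. We use induction on $d=\delta(C)$, and may suppose $r\ge2$.

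By Remark 3.2(c) we may assume that $\delta(F[\emptyset,\sigma])=\delta_j$ depends only on $j=|\sigma|$. Then
$$1\le\delta_0\le\dots\le\delta_{r-1}\le d-1.$$
The last inequality holds because otherwise scatteredness fails for $\tau=\emptyset$ and $G=C$. In particular $r\ge2$ is impossible for $d=1$.

Suppose that $\delta_j=\dots=\delta_k=p$, and fix $\sigma$ of length $j$. The face $F[\emptyset,\sigma']$ equals $F[\emptyset,\sigma]$ for all $\sigma'\sqsupseteq\sigma$ of length at most $k$. This face therefore contains a scattered tree with $k-j+1$ levels. By induction, the value $p$ is taken at most $M_p$ times in the first case and at most $N_p$ times in the second. Summing over $p\le d-1$ proves the first assertion.

In the second case at most $\sum_{p\le d-3}N_p$ levels have $\delta_j\le d-3$. If there are further levels, let $j$ be the first, fix $\sigma$ of length $j$, and put $W=F[\emptyset,\sigma]$. Let $\pi$ be the quotient map of $\operatorname{span}C$ by $\operatorname{span}W$. Its range has dimension at most two.

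Every face $G\supseteq W$ satisfies $G=C\cap\pi^{-1}(\pi G)$. Consequently $G\mapsto\pi G$ maps these faces injectively to faces of the convex cone $\pi C$, and there are at most four of them. Colour each $\sigma'\sqsupseteq\sigma$ of length $r-1$ by $F[\emptyset,\sigma']$ and apply Remark 3.2(c) again. We obtain a scattered tree with $r-j$ levels inside a single face of dimension at most $d-1$. Since $(N_p)$ is nondecreasing, $r-j\le N_{d-1}$. Hence $r\le N_d$. □

To show that these bounds are attained we join trees together. Let $r=r_1+\dots+r_q$ with all $r_i\geq1$. A *block of generation $i$* is a set $\{\beta\rho:\rho\in T_{r_i}\}$, whose *root* $\beta$ has length $r_1+\dots+r_{i-1}$. The blocks partition $T_r$. The *parent* of the block with root $\beta n$ is the block containing $\beta$. Ordering the roots by the value of $s$, we can enumerate the blocks so that each follows its parent.

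**Lemma 4.2.** *Let $(u_\tau)_{\tau\in T_r}$ be a tree in $C$. Suppose that to every block $b$ there corresponds a closed face $G_b$ such that*

(i) *$G_a\subseteq G_b$ if $a$ is the parent of $b$;*

(ii) *the labels of $b$ form a scattered tree in $G_b$;*

(iii) *if $a\ne b$, then $G_a$ contains no label of $b$, or $G_b$ contains no label of $a$.*

*Then the tree is scattered.*

**Proof.** If $\tau\sqsubseteq\sigma\in b$, then $u_\sigma\in F[\tau,\sigma]\subseteq G_b$. Fix $\tau$ and a face $G$. By (iii), all the words $\sigma$ with $F[\tau,\sigma]=G$ belong to one block. If this block contains $\tau$, the required finiteness follows from (ii). Otherwise its root extends $\tau n$ for exactly one $n$, and no other $n$ can occur. □

**Theorem 4.3.** *Let $\mathbb S^m_+$ be the cone of positive semidefinite matrices in the space of real symmetric $m\times m$ matrices. Then $\operatorname{ord}\mathbb S^m_+=2^{m-2}$ for every $m\ge2$.*

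**Proof.** The faces of $\mathbb S^m_+$ are the cones $G(L)=\{u\in\mathbb S^m_+:\operatorname{ran}u\subseteq L\}$, where $L$ is a subspace of $\mathbb R^m$, and $G(L)$ is isomorphic to $\mathbb S_+^{\dim L}$ (see [3]). So the height is $m$, and Proposition 4.1 gives the upper bound.

We construct a scattered tree with $M_m$ levels by induction, the case $m=1$ being trivial. Take $r_i=M_i$ for $i=1,\dots,m-1$. Assign to the blocks, one after another, pairwise distinct subspaces $L_b$, so that $L_b$ has dimension $i$ for a block of generation $i$ and contains the subspace of the parent block. This is possible because a subspace of dimension $i-1\le m-2$ lies in infinitely many subspaces of dimension $i$.

By induction $G_b=G(L_b)$ contains a scattered tree with $M_i$ levels. For each of its labels $u$, and each block $a$ with $L_b\not\subseteq L_a$, the condition $g(\operatorname{ran}u)\subseteq L_a$ defines a proper linear subspace of the endomorphisms $g$ of $L_b$. Choose an invertible $g$ outside these countably many subspaces, and use the matrices $gug^T$ as the labels of $b$.

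Now $G_a$ contains no label of $b$ unless $L_b\subseteq L_a$. As the subspaces are distinct, condition (iii) of Lemma 4.2 holds. The resulting tree is scattered and has $M_m$ levels by (4). □

The cone which attains $N_d$ is obtained by repeatedly erecting low pyramids on the facets of a polytope, as in the usual construction of stacked polytopes. We use the following case of the beneath-beyond theorem ([7], Theorem 5.2.1). If a point $x$ of the affine hull of a polytope $Q$ lies beyond one facet $\Phi$ and beneath all the others, then the facets of $\operatorname{conv}(Q\cup\{x\})$ are the facets of $Q$ other than $\Phi$, together with the pyramids with apex $x$ over the facets of $\Phi$.

**Lemma 4.4.** *Let $\Delta$ be the convex hull of $d$ linearly independent vectors, and let $U$ be a relatively open subset of $\Delta$ containing a vertex. Then there is a compact convex set $K$, with $\Delta\setminus U\subseteq K\subseteq\Delta$, such that $\operatorname{cone}K$ contains a scattered tree with $N_d$ levels whose labels lie in $K\cap U$.*

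**Proof.** For $d\le3$ take $K=\Delta$, with the vertex as the only label. Let $d\ge4$ and assume the lemma for fewer vertices.

We may suppose that $\Delta$ is the standard simplex in the hyperplane $H=\{\xi\in\mathbb R^d:\sum\xi_i=1\}$ and that the vertex is $e_1$. We may also suppose that $U=\{\xi\in\Delta:\xi_1>1/2\}$. Indeed, the linear map $\operatorname{diag}(t,1,\dots,1)$, followed by normalization, is a bijection of $\Delta$, and for large $t$ it carries this set into any given neighbourhood of $e_1$.

Divide $T_{N_d}$ into blocks according to
$$N_d=N_1+\dots+N_{d-3}+N_{d-1}.$$
We say that a block has *type* $p\in\{1,\dots,d-3,d-1\}$ iff its generation corresponds to the term $N_p$. Enumerate the blocks as $b_1,b_2,\dots$, each after its parent.

*Step 1: a face for each block.* Start with $Q_0=\Delta\setminus U$, and call its facet $\{\xi_1=1/2\}$ *free*. We construct polytopes $Q_0\subset Q_1\subset\dots\subset\Delta$, each with some facets declared free. At stage $k$ we also construct a face $W_k$ of $Q_k$, a vertex $x_k$ of $W_k$, an open ball $U_k$ of $H$ centred at $x_k$, and a concave function
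$$g_k=\varphi_k-c_k\operatorname{dist}(\cdot,W_k),\qquad \varphi_k\text{ affine},\ c_k>0.$$
The following conditions will hold for all $i\le k$.

(a) If $b_i$ has type $p$, then $W_i$ is a simplex with $p$ vertices. It contains the simplex of the parent block.

(b) $g_i=0$ on $W_i$ and $g_i>0$ on $Q_k\setminus W_i$. In particular $W_i$ is a face of $Q_k$.

(c) The closed balls $\overline U_i$ are pairwise disjoint, $\overline U_i\cap Q_{i-1}=\emptyset$, and $x_i$ is the only vertex of $Q_k$ in $\overline U_i$.

(d) Each free facet of $Q_k$ is a simplex, differs from every $W_i$, and has its relative interior in that of $\Delta$. Each $W_i$ with at most $d-3$ vertices lies in a free facet.

Suppose that $Q_{k-1}$ is given, and let $p$ be the type of $b_k$. Let $V$ be the simplex of the parent of $b_k$, with $V=\emptyset$ for $k=1$. It has at most $d-3$ vertices, so it lies in a free facet $\Phi$.

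The facet $\Phi$ is connected and has $d-1\ge3$ vertices. By (c) it is not covered by the earlier closed balls, so it has a relative interior point $z$ outside them. By (d), $z$ lies in no earlier $W_i$, and thus $g_i(z)>0$ for $i<k$.

Choose $x_k$ close to $z$, beyond $\Phi$ and beneath all other facets. We can keep $x_k$ in the relative interior of $\Delta$ and outside the earlier closed balls, with $g_i(x_k)>0$ for $i<k$. Put $Q_k=\operatorname{conv}(Q_{k-1}\cup\{x_k\})$. Its new facets are the $d-1$ simplices obtained from $\Phi$ by replacing one vertex with $x_k$.

If $p\le d-3$, let $W_k=\operatorname{conv}(V\cup\{x_k\})$. If $p=d-1$, let $W_k$ be one of the new facets containing $V$. This gives (a).

Declare free the old free facets other than $\Phi$ and the new facets other than $W_k$. A face of $\Phi$ with at most $d-3$ vertices lies in at least two new facets, hence in a free one. If $p\le d-3$, all new facets are free and one of them contains $W_k$. So (d) holds.

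For $i<k$, condition (b) persists by concavity. For $i=k$, take an affine function $\varphi_k\ge0$ on $Q_k$ which vanishes there exactly on $W_k$. Choose $c_k$ so small that $g_k$ is positive at the vertices outside $W_k$; then (b) follows by concavity again. A sufficiently small ball $U_k$ gives (c).

Let $Q$ be the closure of $\bigcup_kQ_k$. By (b) we have $\varphi_k\ge c_k\operatorname{dist}(\cdot,W_k)$ on $Q$. Hence every $W_k$ is a face of $Q$.

*Step 2: a tree in each face.* If $b_k$ has type $p$, apply the induction hypothesis to $W_k$ and $W_k\cap U_k$. We get a compact convex set $K_k$ with $W_k\setminus U_k\subseteq K_k\subseteq W_k$, and a scattered tree in $\operatorname{cone}K_k$ with $N_p$ levels and labels in $K_k\cap U_k$. Assign these labels to $b_k$, and put
$$K=\bigcap_k\operatorname{conv}\big((Q\setminus U_k)\cup K_k\big).$$
This is a compact convex subset of $Q$. By (c) it contains $Q_0$ and all the labels, and the labels lie in $\Delta\setminus Q_0=U$.

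Since $W_k$ is a face of $Q$, the set $K\cap W_k$ is a face of $K$, and
$$K\cap W_k\subseteq\operatorname{conv}\big((W_k\setminus U_k)\cup K_k\big)=K_k.$$
By Remark 3.2(b), the labels of $b_k$ form a scattered tree in the face $G_{b_k}=\operatorname{cone}(K\cap W_k)$ of $\operatorname{cone}K$. This is condition (ii) of Lemma 4.2. Condition (i) follows from (a). Condition (iii) holds because, for $i<k$, the ball $U_k$ misses $Q_{k-1}\supseteq W_i$. The whole tree is therefore scattered. □

**Theorem 4.5.** *Every closed convex pointed cone $C\neq\{0\}$ in $\mathbb R^d$ satisfies $\operatorname{ord}C\le N_d$. For every $d$, equality holds for some such cone with nonempty interior.*

**Proof.** The bound is Proposition 4.1. For equality take $C=\operatorname{cone}K$ from the proof of Lemma 4.4 and apply Theorem 3.3. This cone has interior points, since $K=\Delta$ for $d\le3$ and $K\supseteq Q_0$ for $d\ge4$. □

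**Corollary 4.6.** *Let $\dim Y=d<\infty$ and $r=\operatorname{ord}C$. For every nonempty bounded $A\subset Y$, the set $A^{(r)}$ has the $E$-domination property. For some nonempty bounded countable $A$, none of the sets $A,A^{(1)},\dots,A^{(r-1)}$ has an $E$-optimal point.*

**Proof.** Combine Remark 2.3(b) with Theorem 3.3(iii). □

Thus $N_d$ and $2^{m-2}$ are also the exact worst-case numbers of steps needed to produce an optimal point.

## 5. Convex sets

We return to an arbitrary Banach space, and put
$$\widehat A=\{y\in Y:\ y\in cl\,(A\cap(y+C))\}.$$
Clearly $A^{(1)}\subseteq\widehat A$, and the operation $A\mapsto\widehat A$ is idempotent because $C+C\subseteq C$. Hence $\widehat A$ is s.ℓ.-$E$ closed, and
$$A^{(1)}=\widehat A\quad\Longrightarrow\quad o(A)\le1. \tag{5}$$

**Remark 5.1.** A set $B=A+C$ always has order at most one. Indeed, if $y+c_n\in B$ with $c_n\in C$ and $\|c_n\|\le2^{-n}$, then the points $y+\sum_{k\ge n}c_k$ belong to $B$ and decrease to $y$. So $B^{(1)}=\widehat B$.

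This also settles, for cones, the comparison made in [11], Remark 3.8:
$$cl_{s,E}(A+C)=cl\,(A+C)\ \text{ for all }A\quad\Longleftrightarrow\quad C-C=Y.$$
If $C-C=Y$, the Krein–Šmulian theorem (see [1]) gives a constant $\gamma$ such that every $z\in Y$ lies below some $c\in C$ with $\|c\|\le\gamma\|z\|$. Hence $cl\,B=\widehat B$. If $z\notin C-C$ and $A=\{z/n:n\in\mathbb N\}$, then $0\in cl\,B$, while $B\cap C=\emptyset$.

For general convex sets we need a standard family of trees of prescribed rank. For $R\subseteq T$ let
$$R'=R\cup\{\tau:\ \tau n\in R\text{ for infinitely many }n\},$$
and let $R^{(\alpha)}$ denote the transfinite iterates, with unions at limit ordinals.

**Lemma 5.2.** *For every countable ordinal $\alpha$ there is $R_\alpha\subseteq T$ such that $R_\alpha^{(\alpha)}$ contains all words of length one but not $\emptyset$, and $R_\alpha^{(\alpha+2)}=R_\alpha^{(\alpha+1)}$.*

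**Proof.** Let $R_0$ consist of the words of length one. For $\alpha>0$ choose a nondecreasing sequence $\alpha_n<\alpha$ with $\sup_n(\alpha_n+1)=\alpha$, and put $R_\alpha=\{n\tau:n\in\mathbb N,\ \tau\in R_{\alpha_n}\}$. By induction, the word $n$ enters at step $\alpha_n+1$, and no word beginning with $n$ enters later. At any step $\beta<\alpha$ only finitely many words of length one are present, and at step $\alpha$ all of them are. So $\emptyset$ enters at step $\alpha+1$, and the process then stops. □

Part (b) below uses the convex hull of vectors summed along the branches of a tree, a device employed in [12] for weak\* derived sets.

**Theorem 5.3.** (a) *If all faces of $C$ are closed, in particular if $\dim Y<\infty$, then $o(A)\le1$ for every convex set $A$.*

(b) *If $C$ has a nonclosed face, then for every ordinal $1\le\lambda\le\omega_1$ there is a relatively compact convex set $A$ with $o(A)=\lambda$. If $\lambda=\alpha+1$, it can be chosen so that $A^{(\alpha)}$ has no $E$-optimal point, while $A^{(\alpha+1)}$ has a least element.*

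**Proof.** (a) Let $y\in\widehat A$. The convex set $D=(A-y)\cap C$ contains a sequence $v_n\to0$. By Lemma 2.5(b) there is $u\in D$ for which $F(u)$ is maximal. The points $x_n=(1-\frac1n)v_n+\frac1nu$ lie in $D$ and tend to $0$. Moreover $F(x_n)\supseteq F(u)$, so $F(x_n)=F(u)$. Lemma 2.5(c) gives $y\in A^{(1)}$, and (5) applies.

(b) Let $K$ be given by Lemma 2.5(a). Put $I=\{\alpha\}$ if $\lambda=\alpha+1$, and $I=\{\alpha:\alpha<\lambda\}$ if $\lambda$ is a limit ordinal. Choose pairwise distinct elements $w_\alpha,u_{\alpha,\tau}\in K$, for $\alpha\in I$ and $\tau\in T$, and define
$$y_{\alpha,\emptyset}=w_\alpha,\qquad y_{\alpha,\tau n}=y_{\alpha,\tau}+2^{-s(\tau n)}u_{\alpha,\tau}.$$
These points lie in the compact set $2\,\overline{\operatorname{conv}}(K\cup\{0\})$. For a family $\mathcal P=(P_\alpha)_{\alpha\in I}$ of subsets of $T$, let $\mathcal P'=(P'_\alpha)_{\alpha\in I}$ and
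$$A(\mathcal P)=\operatorname{conv}\{y_{\alpha,\tau}:\ \alpha\in I,\ \tau\in P_\alpha\}.$$
We claim that
$$cl_{s,E}(A(\mathcal P))=A(\mathcal P'). \tag{6}$$
The left side is convex, since convex combinations of decreasing sequences are decreasing. It contains the generators of the right side. This proves $\supseteq$.

Conversely, let $x_i\in A(\mathcal P)$ decrease to $x$. The point $x_1$ is a positive combination of a finite set $K_0\subset K$. If a generator occurs with positive weight in some $x_i$, every element of $K$ in its defining sum belongs to $F(x_1)$, and hence to $K_0$ by independence.

So the generators which occur are among finitely many points $w_\alpha$ and finitely many sequences $(y_{\alpha,\tau n})_n$. Their closure is a compact finite dimensional set of generators of $A(\mathcal P')$. Its convex hull is closed and thus contains $x$. This proves (6).

Independence also shows that $w_\alpha\in A(\mathcal P)$ only if $\emptyset\in P_\alpha$. Take $A=A((R_\alpha)_{\alpha\in I})$. By (6) and transfinite induction,
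$$A^{(\beta)}=A\big((R_\alpha^{(\beta)})_{\alpha\in I}\big)\quad\text{for every }\beta.$$
By Lemma 5.2, $w_\alpha$ enters exactly at step $\alpha+1$, and nothing is added after step $\lambda$. Hence $o(A)=\lambda$.

Finally, let $I=\{\alpha\}$. The set $A^{(\alpha)}$ contains the strictly decreasing sequence $w_\alpha+2^{-n}u_{\alpha,\emptyset}$, and each of its points lies above a term of this sequence. So it has no optimal point, while $w_\alpha$ is the least element of $A^{(\alpha+1)}$. □

**Remark 5.4.** Case (b) applies to the positive cone of $L^p([0,1])$, $1\le p<\infty$, where the bounded functions form a nonclosed face. It also applies to the cone of nonnegative decreasing functions in $L^2([0,\infty[)$ considered in [11], where the functions with bounded support form one.

We have not determined $\operatorname{ord}C$ for cones of infinite height all of whose faces are closed. For these cones Theorem 5.3(a) covers the convex sets only.

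## 6. Improvement sets which are not cones

The existence result in Remark 2.3(b) requires only (1). Under that assumption alone, no analogue of Theorem 4.5 holds.

**Theorem 6.1.** *Let $C=\mathbb R^2_+$. There is an improvement set $E\subset\mathbb R^2$, with $E\cup\{0\}$ closed and $E+E\subseteq E$, such that for every countable ordinal $\alpha$ some bounded countable set $A$ satisfies $o(A)=\alpha+1$ and $O^E(A^{(\alpha)})=\emptyset$.*

**Proof.** Let $t_n=4^{-n}$ and $a_n=(t_n,-t_n^2)$. Put
$$S=\Big\{\sum_nk_na_n:\ k_n\in\mathbb N\cup\{0\},\ \sum_nk_nt_n<\infty\Big\}+C,\qquad E=S\setminus\{0\}.$$
The set $S$ is closed under addition, and the first nonzero coordinate of each point of $E$ is positive. Hence $E+E\subseteq E$ and $E+C=E$.

To see that $S$ is closed, let $\sum_nk_n^ia_n+c^i\to(\xi,\eta)$ with $c^i\in C$. The sums $\sum_nk^i_nt_n$ are bounded by some $B$, so we may assume $k_n^i\to k_n$ for each $n$. Fatou's lemma gives $\sum k_nt_n\le\xi$. Since $\sum_{n>m}k_n^it_n^2\le Bt_m$, the sums $\sum_nk^i_nt_n^2$ converge to $\sum k_nt_n^2$, and so $-\sum k_nt_n^2\le\eta$. Thus $(\xi,\eta)\in S$.

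For $I\subseteq\mathbb N$ put $a_I=\sum_{n\in I}a_n$. We claim that
$$a_J\preceq a_I\quad\Longleftrightarrow\quad J\subseteq I. \tag{7}$$
One implication is clear. If $a_J\preceq a_I$, there are integers $l_n\ge1_J(n)$ with
$$\sum_nl_nt_n\le\sum_{n\in I}t_n,\qquad \sum_nl_nt_n^2\ge\sum_{n\in I}t_n^2.$$
Suppose that $m$ is the first index with $l_m\ne1_I(m)$. As $\sum_{n>m}t_n=t_m/3$, the first inequality excludes $l_m>1_I(m)$. Hence $l_m=0$, $m\in I$, and $\sum_{n>m}l_nt_n\le\frac43t_m$. But then $\sum_{n>m}l_nt_n^2\le\frac13t_m^2$, contrary to the second inequality. Thus $l_n=1_I(n)$ for all $n$, which proves (7).

Choose pairwise disjoint infinite sets $D_\tau\subset\mathbb N$, $\tau\in T$, and let $D_{\tau,n}$ be $D_\tau$ without its first $n$ elements. Define
$$I_\emptyset=\emptyset,\qquad I_{\tau n}=I_\tau\cup D_{\tau,n},\qquad y_\tau=a_{I_\tau}.$$
The points $y_\tau$ are distinct and form a bounded set, and $y_{\tau n}$ decreases strictly to $y_\tau$.

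By (7), $y_{\tau n}\preceq y_\sigma$ forces $\tau\sqsubseteq\sigma$. So every decreasing sequence of these points has a subsequence which is constant or has the form $y_{\tau n_i}$, with $\tau$ fixed and $n_i\to\infty$. Consequently
$$cl_{s,E}\{y_\tau:\tau\in R\}=\{y_\tau:\tau\in R'\}\qquad\text{for every }R\subseteq T.$$
By Lemma 5.2, $A=\{y_\tau:\tau\in R_\alpha\}$ has order $\alpha+1$. The set $A^{(\alpha)}$ contains the strictly decreasing sequence indexed by the words of length one, and each of its points lies above a term of that sequence. Hence it has no $E$-optimal point. □

Here, as in the rest of the paper, the iteration itself is the one introduced by Banach for weak\* sequential closures ([4], Annexe).

## References

[1] C. D. Aliprantis, R. Tourky: Cones and Duality, Graduate Studies in Mathematics 84, American Mathematical Society, Providence (2007).

[2] A. Avilés, M. A. Taylor, P. Tradacete: Order closure, order adherence and Fatou norms, arXiv:2609.06689 (2026).

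[3] G. P. Barker, D. Carlson: Cones of diagonally dominant matrices, Pacific J. Math. 57 (1975) 15–32.

[4] S. Banach: Théorie des Opérations Linéaires, Monografje Matematyczne 1, Warsaw (1932).

[5] M. Chicco, F. Mignanego, L. Pusillo, S. Tijs: Vector optimization problems via improvement sets, J. Optim. Theory Appl. 150(3) (2011) 516–529.

[6] J. Cimprič, M. Marshall, T. Netzer: Closures of quadratic modules, arXiv:0904.1468 (2009).

[7] B. Grünbaum: Convex Polytopes, 2nd ed., Springer, New York (2003).

[8] V. L. Klee: Iteration of the "lin" operation for convex sets, Math. Scand. 4 (1956) 231–238.

[9] J. Mycielski: Independent sets in topological algebras, Fund. Math. 55 (1964) 139–147.

[10] P. Oppezzi, A. Rossi: Existence and convergence of optimal points with respect to improvement sets, SIAM J. Optim. 26(2) (2016).

[11] P. Oppezzi, A. Rossi: Stability of E-optimal points for sequences of functions, J. Convex Analysis 24(4) (2017) 1169–1196.

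[12] M. I. Ostrovskii: Weak\* closures and derived sets for convex sets in dual Banach spaces, arXiv:2112.04670 (2021).

[13] J. Saunderson: Limitations on the expressive power of convex cones without long chains of faces, arXiv:1902.06401 (2019).
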